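# Homological Distortion: Nearly Tight Bounds for Cycle-Aware Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a factor $\log^2 n$, the worst-case multiplicative error with which the persistent cycles of $n$ points can be preserved in the plane. The error of a $1$-Lipschitz projection is measured by the least $D$ for which the map it induces on mod 2 Rips persistent homology is part of a multiplicative $D$-interleaving. We show that a sampled torus in $\mathbb R^3$ forces $D=\Omega(\sqrt n)$ in degree one. We then show that no input is substantially worse: every $n$-point metric space has a planar embedding with $D=O(\sqrt n\log^2 n)$ in all positive degrees, whereas preserving distances can require distortion $\Omega(n)$. More generally, for each fixed degree $k\ge1$, the optimal exponent of $n$ is $1/(k+1)$ in both $\mathbb R^{k+1}$ and $\mathbb R^{k+2}$. Thus a third output dimension does not improve the exponent for cycles, and the exponent for cavities in $\mathbb R^3$ is $1/3$. The planar bound also covers degree zero when the edges of the minimum spanning tree have comparable lengths.

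## I. Introduction

Dimensionality reduction (DR) replaces a cloud $X$ of $n$ points in $\mathbb R^h$ by a cloud $Z=f(X)$ in $\mathbb R^\ell$, usually with $\ell=2$ or $3$. Some structure is lost in the process, and each method chooses what to protect. *TopoAE++*, by Clémot, Digne and Tierny [1], protects the cycles recorded by $1$-dimensional persistent homology ($\mathrm{PH}^1$). Its aim goes beyond matching persistence diagrams: the cycles of $Z$ should be the images of the cycles of $X$.

Clémot et al. observe that this cannot always be done exactly, and give a dense sample of the non-planar graph $K_5$ as an example. They do not quantify the unavoidable error. They also propose two extensions: projecting to $\mathbb R^3$, and preserving cavities ($\mathrm{PH}^2$).

In this work, we ask how well any method can do in these three settings. We measure the error by the *$\mathrm{PH}^k$-distortion* (Sec. III-B). Informally, this is the factor by which the scale must grow before the $k$-cycles of $X$ and $Z$ correspond under $f$. Homology is taken mod 2 throughout, as in [1]. The table gives the worst-case bounds.

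| Features | $\ell$ | Lower bound | Upper bound | Upper bound implied by [3] |
|---|---|---|---|---|
| $\mathrm{PH}^1$ | 2 | $\Omega(n^{1/2})$ | $O(n^{1/2}\log^2n)$ | $O(n)$ |
| $\mathrm{PH}^1$ | 3 | $\Omega(n^{1/2})$ | $O(n^{1/2}\log^2n)$ | $O(n^{2/3}\log^{3/2}n)$ |
| $\mathrm{PH}^2$ | 3 | $\Omega(n^{1/3})$ | $O(n^{1/3}\log^2n)$ | $O(n^{2/3}\log^{3/2}n)$ |

Our contributions are as follows.

1. *Lower bounds for every projection (Theorem 1).* For fixed $k\ge1$ and $\ell\le k+2$, some Euclidean clouds require $\mathrm{PH}^k$-distortion $\Omega(n^{1/(k+1)})$. For cycles in the plane, a cloud in $\mathbb R^3$ suffices.
2. *A nearly matching construction (Theorem 2).* For fixed $k\ge1$, every $n$-point metric space embeds in $\mathbb R^{k+1}$ with $\mathrm{PH}^k$-distortion $O(n^{1/(k+1)}\log^2n)$. This is the main technical result.
3. *An analysis of the $K_5$ example (Lemma 5).* Regular samples of any fixed connected graph have planar projections, not necessarily injective, of bounded $\mathrm{PH}^1$-distortion. Non-planarity of a fixed graph therefore costs only a constant factor.

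## II. Related work

Earlier work falls into two groups: results on metric embeddings, and results on topology-aware DR.

### A. Metric embeddings and decompositions

Matoušek [3] proved that every $n$-point metric embeds in the line with bi-Lipschitz distortion $O(n)$, and in $\mathbb R^\ell$ with distortion $O(n^{2/\ell}\log^{3/2}n)$. By sampling non-embeddable complexes, he obtained the lower bound $\Omega(n^{1/\lceil\ell/2\rceil})$, which is linear in the plane. Our lower bounds follow his sampling strategy, with different obstructions. Ultrametrics, which encode $\mathrm{PH}^0$, embed in the plane with distortion $O(\sqrt n)$ [4].

At a single scale, the exponent $1/(k+1)$ is familiar from network decompositions [5] and from inequalities between Uryson width and volume [6], [7]. These results yield maps to abstract $k$-dimensional complexes. We need one Lipschitz map to $\mathbb R^{k+1}$ that serves all scales at once. To build it, we use the exponential shifts of Miller, Peng and Xu [8]. The first estimate in our Lemma 7 is essentially [9, Lemma 2.2].

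### B. Topology-aware dimensionality reduction

TopoMap [10] preserves $\mathrm{PH}^0$ exactly, without a Lipschitz constraint. Topological Autoencoders [2] and TopoAE++ [1] penalize changes in the lengths of selected edges. Nelson and Luo [11] optimize an interleaving distance, and point out that their interleaving need not come from a map between the clouds. Random projections preserve persistent homology accurately, but in dimension $O(\log n)$ [12]. Barriers to preserving neighborhoods are studied in [13].

Chambers et al. [14] proved that planar Rips complexes have free fundamental groups, which is the qualitative reason behind our torus example. Our other examples rest on a theorem of Thom [15], [16]. We know of no earlier matching bounds for preserving positive-degree persistence in a fixed target dimension.

## III. Background

This section fixes notation and defines the error measure.

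### A. Rips complexes

For a finite metric space $(X,d)$, let $\mathrm{Rips}_r(X)$ be the complex of subsets of diameter less than $r$. The strict inequality only affects the endpoints of bars, which have the form $(b,b']$. The groups $H_k(\mathrm{Rips}_r(X))$ form the persistence module $\mathrm{PH}^k(X)$. Its maps induced by inclusions are called *shifts*. A module is *$D$-trivial* if every shift from a scale $r$ to $Dr$ is zero.

For $Z\subset\mathbb R^\ell$, let $U_t(Z)$ be the open $t$-neighborhood of $Z$. If $f$ is defined on the vertices of a complex, $\bar f$ denotes its affine extension. We use the following standard fact.

**Lemma 1.** *Let $f$ map the vertices of a finite complex $K$ into a finite set $Z\subset\mathbb R^\ell$, so that every edge has image of length less than $t$. Then the simplicial map $K\to\mathrm{Rips}_{2t}(Z)$ factors up to homotopy through $\bar f:|K|\to U_t(Z)$.*

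*Proof.* A partition of unity subordinate to the balls of radius $t$ gives a map $\pi:U_t(Z)\to|\mathrm{Rips}_{2t}(Z)|$. Let $p$ lie in a simplex $\sigma$. Both $f(\sigma)$ and the support of $\pi(\bar f(p))$ lie in the open ball of radius $t$ around $\bar f(p)$, so together they span a simplex. The straight-line homotopy proves the claim. ∎

### B. Homological distortion

Let $f:X\to\mathbb R^\ell$ be $1$-Lipschitz, as any map is after rescaling, and let $Z=f(X)$. Then $f$ induces maps
$$\varphi_r:H_k(\mathrm{Rips}_r(X))\to H_k(\mathrm{Rips}_r(Z)).$$
We say that $f$ has **$\mathrm{PH}^k$-distortion at most $D$** if there are linear maps
$$\psi_r:H_k(\mathrm{Rips}_r(Z))\to H_k(\mathrm{Rips}_{Dr}(X)),$$
commuting with shifts, such that $\psi_r\varphi_r$ and $\varphi_{Dr}\psi_r$ are the shifts from $r$ to $Dr$.

The first identity prevents the loss of cycles: a class in $\ker\varphi_r$ must die in $X$ by scale $Dr$. The second prevents spurious cycles: a class of $Z$ at scale $r$ must come from $X$ by scale $Dr$. These are the roles intended for the two terms of the loss in [1].

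By algebraic stability [17], the two barcodes then admit a matching in which endpoints differ by a factor at most $D$, and unmatched bars have death-to-birth ratio at most $D$. An embedding of bi-Lipschitz distortion $D$ has $\mathrm{PH}^k$-distortion at most $D$, with $\psi$ induced by $f^{-1}$.

## IV. Lower bounds

This section converts classical obstructions into bounds on the distortion, and then revisits the example of [1].

### A. Sampling an obstruction

Call a compact polyhedron $P\subset\mathbb R^h$ *$(k,\ell)$-obstructed* if no continuous map from $P$ to an open set $U\subset\mathbb R^\ell$ induces an injection $H_k(P)\to H_k(U)$.

Let $m=\dim P$. For a large integer $\nu$, triangulate the dilate $\nu P$ by a complex $K_\nu$ with $O(\nu^m)$ vertices and all edges shorter than a constant $C$. Edgewise subdivision [18] provides such a complex. Let $X_\nu$ be its vertex set.

**Lemma 2.** *If $P$ is $(k,\ell)$-obstructed, there is $c>0$ such that the following holds for large $\nu$. Let $f:X_\nu\to\mathbb R^\ell$ send every edge of $K_\nu$ to a segment shorter than $t$. Then some $k$-cycle of $K_\nu$ does not bound in $\mathrm{Rips}_{c\nu}(X_\nu)$, while its image bounds in $\mathrm{Rips}_{2t}(f(X_\nu))$. In particular, every $1$-Lipschitz map has $\mathrm{PH}^k$-distortion $\Omega(\nu)$.*

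*Proof.* Choose $c$ so that $U_c(P)$ retracts onto $P$. For $c\nu\ge C$, the composite
$$|K_\nu|\to|\mathrm{Rips}_{c\nu}(X_\nu)|\to U_{c\nu}(\nu P)\to\nu P$$
is the identity. Hence no nonzero class of $K_\nu$ dies by scale $c\nu$.

By hypothesis, $\bar f:|K_\nu|\to U_t(f(X_\nu))$ kills a nonzero class. By Lemma 1, its image also vanishes in $\mathrm{Rips}_{2t}(f(X_\nu))$. If $f$ is $1$-Lipschitz we can take $t=C$, and distortion $D$ then requires $2CD>c\nu$. ∎

### B. Two obstructions

**Lemma 3.** *The $2$-torus is $(1,2)$-obstructed.*

*Proof.* The fundamental group of a connected open planar set is free. The image of $\mathbb Z^2$ in it is therefore trivial or infinite cyclic. So the kernel contains a primitive vector, and such a vector is nonzero mod 2. ∎

Let $\overline{Sq}=\sum_i\overline{Sq}^{\,i}$ be the inverse of the total Steenrod square. It is natural and multiplicative. Thom's theorem ([15]; see [16, Ch. III]) states that, for a compact polyhedron $Q\subset\mathbb R^\ell$ and every $i>0$, the map
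$$\overline{Sq}^{\,i}:H^{\ell-2i}(Q)\to H^{\ell-i}(Q)$$
is zero.

**Lemma 4.** *Let $a$ be a multiple of $k$, and let $m_1,\dots,m_a\in\{1,2,4,\dots\}$ have sum $m>a$. Then $P=\prod_j\mathbb{RP}^{m_j}$ is $(k,\ell)$-obstructed for every $\ell\le2m-a$.*

*Proof.* After multiplying $U$ by a Euclidean space, we may assume $\ell=2m-a$. Suppose that $P\to U$ is injective on $H_k$. Its image lies in a compact polyhedron $Q\subset U$, and $H^k(Q)\to H^k(P)$ is then onto.

Let $x_j\in H^1(P)$ be the generator from the $j$-th factor. The class $x=x_1\cdots x_a$ is a product of classes of degree $k$, so it is the pullback of some $y\in H^a(Q)$. We have $\overline{Sq}\,x_j=x_j+x_j^2+x_j^4+\cdots$, and therefore
$$\overline{Sq}^{\,m-a}x=x_1^{m_1}\cdots x_a^{m_a}\ne0.$$
Thus $\overline{Sq}^{\,m-a}y\neq0$. Since $a=\ell-2(m-a)$, this contradicts Thom's theorem. ∎

**Theorem 1.** *In each case below, for all large $n$, there is a cloud of at most $n$ points, in a Euclidean space of fixed dimension, on which every $1$-Lipschitz map to $\mathbb R^\ell$ has the stated $\mathrm{PH}^k$-distortion.*

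1. *For $k=1$ and $\ell=2$: $\Omega(\sqrt n)$, with a cloud in $\mathbb R^3$.*
2. *For fixed $k\ge1$ and $\ell\le k+2$: $\Omega(n^{1/(k+1)})$.*
3. *For $k=1$, fixed $m\ge2$ and $\ell\le2m-\alpha(m)$: $\Omega(n^{1/m})$. Here $\alpha(m)$ is the number of ones in the binary expansion of $m$.*

*Proof.* Apply Lemma 2, respectively, to a polyhedral torus, to $\mathbb{RP}^2\times(\mathbb{RP}^1)^{k-1}$, and to the product given by the binary expansion of $m$. ∎

Part 3 gives the exponent $2/(\ell+O(\log\ell))$, close to the exponent $2/\ell$ in Matoušek's upper bound. For large $\ell$, cycles alone are thus almost as hard to preserve as all distances.

### C. Relation to TopoAE++

The torus bound only needs control of edges that already appear in the cascade distortion loss $\mathcal L^1_{\mathrm{CD}}$ of [1]. That loss is a sum of squared changes in edge length. For distinct pairwise distances, it includes every edge of the relative neighborhood graph of $X$.

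Let $P$ be the boundary of $([0,3]^2\setminus(1,2)^2)\times[0,1]$. Take the $n=32\nu^2$ integer points of $\nu P$, and move each by less than $1/20$ to make all distances distinct. Call the result $X$.

Grid edges now have length below $1.1$. By parity, no lattice point is adjacent to both ends of a grid edge, so all grid edges lie in the relative neighborhood graph. In any planar output $Z$, they therefore have length below $1.1+\sqrt{\mathcal L^1_{\mathrm{CD}}}$.

Split each grid square along a diagonal and apply Lemma 2, decreasing the constant to absorb the perturbation. For every $Z$, some cycle of grid edges survives in $X$ until scale $\Omega(\sqrt n)$, while its image bounds in $Z$ at scale
$$5+4\sqrt{\mathcal L^1_{\mathrm{CD}}(X,Z)}.$$

In contrast, the example of a sampled $K_5$ has bounded distortion.

**Lemma 5.** *Fix a connected finite graph $G$ embedded in $\mathbb R^h$ with straight edges. Let $X$ be the vertex set obtained by dividing each edge into $\nu$ equal parts. Then some $1$-Lipschitz map $X\to\mathbb R^2$ has $\mathrm{PH}^1$-distortion bounded independently of $\nu$.*

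*Proof.* Constants here depend only on $G$. Collapsing a spanning tree and rescaling gives a $1$-Lipschitz homotopy equivalence $f$ from $G$ onto a planar bouquet $G'$ of triangle boundaries.

Let $(\Gamma,S)$ be either $(G,X)$ or $(G',f(X))$. A piecewise linear neighborhood retraction onto $\Gamma$ gives maps $\theta_s:H_1(\mathrm{Rips}_s(S))\to H_1(\Gamma)$ for $s\le s_0$. If $s_0$ is small, these commute with shifts and with $f$, because nearby maps to $G'$ are homotopic.

A retracted cycle lies in a subpolyhedron of $\Gamma\cap U_{Cs}(S)$, whose first homology injects into that of $\Gamma$. This has two consequences.

- By Lemma 1, every class in $\ker\theta_s$ dies by scale $2Cs$.
- We have $\theta_s=0$ for $s<c/\nu$, because $O(\nu)$ balls of radius $Cs$ then cover no cycle of $\Gamma$.

The subdivided graph gives a map $\iota:H_1(G)\to H_1(\mathrm{Rips}_{C/\nu}(X))$, which is a right inverse of $\theta$ for large $\nu$. For $c/\nu\le s\le s_0$, let $\psi_s$ be $\iota f_*^{-1}\theta_s$ followed by the shift to $Ds$. Otherwise let $\psi_s=0$.

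Take $D$ to be a large constant. Above a small constant value of $s$, all groups at scale $Ds$ vanish. Together with the second consequence, this shows that $\psi$ commutes with shifts. For smaller $s$, each composite differs from the shift by a class in $\ker\theta$ at scale $O(s)$. That class dies by scale $Ds$. ∎

## V. A nearly optimal embedding

This section shows that parts 1 and 2 of Theorem 1 have the right exponent when $\ell\ge k+1$.

**Theorem 2.** *Fix $k\ge1$. Every metric space $X$ with $n\ge2$ points has an injective $1$-Lipschitz map to $\mathbb R^{k+1}$ with $\mathrm{PH}^k$-distortion $O(n^{1/(k+1)}\log^2n)$.*

At each scale, we map $X$ to a $k$-dimensional complex that detects the long-lived cycles. The preimages of its open $k$-simplices are called *walls*. The key step makes the walls of all scales far enough apart that each can be wrapped around its own sphere, with the spheres placed along a line.

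Constants depend only on $k$. Let $\delta$ be the smallest distance in $X$, and put
$$\Lambda=\lceil\log_2(16n)\rceil,\qquad\beta=\varepsilon\,(n\Lambda^2)^{-1/(k+1)},$$
where $\varepsilon\in(0,1)$ is a small constant. The distortion will be $O(\Lambda/\beta)$.

### A. Nets and random shifts

From now on, $r$ ranges over integer powers of two. Let $Y_r\subset X$ be the union of those components of $\mathrm{Rips}_r(X)$ that have diameter at least $r$. Call $r$ *active* if $Y_r\ne\emptyset$. Active scales satisfy $\delta<r\le\operatorname{diam}X$.

Let $V_r$ be a maximal subset of $Y_r$ with pairwise distances at least $r$. Every point of $Y_r$ is at distance less than $r$ from $V_r$.

**Lemma 6.** $\sum_r|V_r|\le4n$.

*Proof.* The edges shorter than $r$ in a minimum spanning tree span the components of $\mathrm{Rips}_r(X)$. If a component of $Y_r$ has $j$ points of $V_r$, its subtree has length at least $jr/2$. For $j\ge2$ this follows by walking around the subtree, and for $j=1$ from the diameter. Hence
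$$|V_r|\le\frac2r\sum_{|e|<r}|e|,$$
where $e$ runs over tree edges. Now use $\sum_{r>|e|}1/r\le2/|e|$. ∎

At an active scale $r$, give each $v\in X$ an independent exponential random variable $T_v$ of mean $r/\beta$. The *score* of $v$ at $x$ is $T_v-d(x,v)$. The *lag* $\lambda_v(x)$ is the largest score at $x$ minus the score of $v$. Sort the lags as
$$0=\lambda_{(0)}(x)\le\lambda_{(1)}(x)\le\cdots,$$
with $\lambda_{(j)}=\infty$ for $j\ge n$. Every lag, and every finite sorted lag, is a $2$-Lipschitz function of $x$.

**Lemma 7.** *For $x\in X$, $j\ge1$ and $t>0$,*
$$\Pr[\lambda_{(j)}(x)<tr]\le(\beta t)^j,$$
$$\Pr[\lambda_{(k)}(x)<5r\text{ and }\lambda_{(k+1)}(x)<tr]\le(k+1)(5\beta)^k\beta t.$$

*Proof.* Condition on which $j$ points have the largest scores, and on the values of all other scores. Let $\theta$ be the largest of those other scores. By memorylessness, the top $j$ scores are independent, each with density at most $\beta/r$. The first event requires them all to lie in $(\theta,\theta+tr)$.

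For the second event, take $j=k+1$. The top scores must lie in that interval and also within $5r$ of their minimum. This region has volume at most $(k+1)(tr)(5r)^k$. ∎

An *anchor of scale $r$* is a point $x\in V_r$ with $\lambda_{(k)}(x)<5r$. Anchors of different scales count as different objects. Using the lags of scale $r$, define
$$\gamma_r(x)=\begin{cases}\lambda_{(k+1)}(x)&\text{if $x$ is an anchor of scale }r,\\ \lambda_{(1)}(x)&\text{if $x$ is an anchor of smaller scale.}\end{cases}$$
Let $\Phi_r$ be the sum of $\min(1,r/\gamma_r(x))$ over all anchors of scale at most $r$.

**Lemma 8.** *If $\varepsilon$ is small enough, the variables $T_v$ can be chosen so that at every active scale $r$:*

- *(a) $T_v\le\Lambda r/\beta$ for all $v$;*
- *(b) there are at most $10(5\beta)^k|V_r|$ anchors of scale $r$;*
- *(c) at most $B=10n\beta^k$ points $x\in X$ have $\lambda_{(k)}(x)<r$;*
- *(d) $\Phi_r\le1/(64\Lambda)$.*

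*Proof.* Treat the scales in increasing order, keeping earlier choices fixed. Condition (a) fails with probability at most $ne^{-\Lambda}\le1/16$. By Lemma 7 and Markov's inequality, (b) and (c) each fail with probability at most $1/10$.

For (d), put
$$I=\int_0^1\min(1,\beta/u)\,du=\beta\,(1+\ln(1/\beta)).$$
Integrating the tail bounds of Lemma 7, each earlier anchor contributes at most $I$ to $\mathbb E\Phi_r$. Each point of $V_r$ contributes at most $(k+1)(5\beta)^kI$. By (b) and Lemma 6, there are at most $40n(5\beta)^k$ earlier anchors. Therefore
$$\mathbb E\Phi_r\le(k+41)\,n(5\beta)^kI=O\!\left(\frac{\varepsilon^{k+1}(1+\ln(1/\varepsilon))}{\Lambda}\right).$$
For small $\varepsilon$ this is at most $1/(640\Lambda)$, so (d) fails with probability at most $1/10$. All four conditions hold together with probability greater than $1/2$. ∎

### B. Separation of the walls

Fix these choices. For $x\in V_r$, let $A(x)=\{v:\lambda_v(x)<5r\}$. By (d), every anchor of scale $r$ has $\lambda_{(k+1)}>5r$. Hence $|A(x)|\le k+1$, with equality exactly at the anchors. The sets $A(x)$ generate a complex $K_r$ of dimension at most $k$.

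For $y\in Y_r$, normalize the weights $\max(0,r-\lambda_v(y))$ to a probability vector $b_r(y)$. Since lags are $2$-Lipschitz,
$$\operatorname{supp}b_r(y)\subset A(x)\quad\text{whenever }x\in V_r\text{ and }d(x,y)<2r.\tag{1}$$
So $b_r$ maps $Y_r$ to $|K_r|$. At any point, at most $k+1$ weights are nonzero, and their sum is at least $r$. It follows that $b_r$ is $O(1/r)$-Lipschitz for the $\ell_1$ metric on $|K_r|$.

A *wall of scale $r$* is a nonempty set
$$W=\{y\in Y_r:\operatorname{supp}b_r(y)=\tau\},$$
where $\tau$ is a $k$-simplex of $K_r$. This wall *owns* the anchors $x$ of scale $r$ with $A(x)=\tau$. By (1), each point of $W$ is at distance less than $r$ from an anchor that $W$ owns. An anchor has at most one owner, so there are at most $4n$ walls. By (c), each has at most $B$ points.

List the walls of all scales as $W_1,W_2,\dots$, with scales $r_i$ and simplices $\tau_i$. The *clearance* of $W_i$ is $\rho_i=\min_{j\ne i}d(W_i,W_j)$, taken to be infinite if there is only one wall.

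**Lemma 9.** *For every $u>0$,*
$$\sum_{i:\ \rho_i\le u}r_i\le u/2.$$
*In particular, the walls are pairwise disjoint.*

*Proof.* For an active scale $r$, let $G_r$ be the set of anchors of scale at most $r$ with $\gamma_r(x)<7r+4u$. By (d),
$$\frac{r\,|G_r|}{7r+4u}\le\frac1{64\Lambda}.$$
If $G_r$ is nonempty, this forces $57r\le4u$. In that case
$$r<u\qquad\text{and}\qquad r|G_r|\le\frac u{8\Lambda}.\tag{2}$$

We make two observations.

*(i) If distinct walls $W,W'$ of scale $r$ are within distance $2u+2r$, then $W$ owns an anchor in $G_r$.* Indeed, $W$ owns an anchor $x$ at distance less than $2u+3r$ from a point of $W'$. Let $v$ be a vertex of the simplex of $W'$ that is not in $A(x)$. Then $\lambda_v(x)<r+2(2u+3r)$. Together with $A(x)$, this gives $k+2$ lags below $7r+4u$.

*(ii) If a wall $W$ of scale $r$ is within distance $u$ of a wall $W'$ of smaller scale, then $W'$ owns an anchor $x\in G_r$ with $d(x,W)<u+r$.* Indeed, $W'$ owns an anchor that close to $W$. At scale $r$ we have $\lambda_{(1)}<r$ on $W$, so $\gamma_r(x)<r+2(u+r)$.

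Now suppose $\rho_i\le u$. Let $W_j$ be a nearest other wall, and let $r=\max(r_i,r_j)$. We charge $W_i$ to a pair $(r,x)$ with $x\in G_r$, as follows.

- If $W_i$ owns an anchor in $G_r$, use that anchor. By (i) and (ii), this applies whenever $r_j\ge r_i$.
- Otherwise $r_j<r_i=r$, and (ii) gives $x\in G_r$ with $d(x,W_i)<u+r$. Use this $x$. By (i), no other wall of scale $r$ is that close to $x$.

Each pair $(r,x)$ is charged at most once under each rule, always by a wall of scale at most $r$. By (2), the scales of the walls charged at $r$ sum to at most $u/(4\Lambda)$.

There are at most $\Lambda$ scales in $(u/(16n),u]$, and together they contribute at most $u/4$. The walls charged at smaller scales contribute at most $4n\cdot u/(16n)=u/4$. This proves the inequality. Taking $u<2r_i$ shows that $\rho_i>0$. ∎

### C. Description of the embedding

Let $e_1$ and $e$ be the first and last coordinate vectors of $\mathbb R^{k+1}$. We call $\mathbb Re_1$ the *axis*, and the last coordinate the *height*.

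*a) Positions.* Order the walls by increasing clearance, and put
$$p_i=r_i+2\sum_{j<i}r_j.$$
The intervals $J_i=[p_i-r_i,p_i+r_i]$ have disjoint interiors, and Lemma 9 gives $p_i\le\rho_i$. Define
$$g(x)=\max\Bigl(0,\ \max_i\bigl(p_i-d(x,W_i)\bigr)\Bigr).$$
This function is $1$-Lipschitz. It equals $p_i$ on $W_i$, because there $d(x,W_j)\ge\rho_j\ge p_j$ for all $j\ne i$.

*b) Spheres.* Fix a Lipschitz map $q:\Delta^k\to S^k$ that sends $\partial\Delta^k$ to $-e$ and induces a homeomorphism $\Delta^k/\partial\Delta^k\to S^k$. For a $k$-simplex $\tau$ of $K_r$, let $q_\tau:|K_r|\to S^k$ equal $q$ on $\tau$ and $-e$ elsewhere.

The map $q_\tau$ is $O(1)$-Lipschitz. To see this, let $y\in\tau$ and $y'\notin\tau$. Since $\dim K_r\le k$, the coordinate of $y'$ vanishes at some vertex of $\tau$. Hence $y$ is within $2\|y-y'\|_1$ of $\partial\tau$.

Define
$$F_i(x)=r_i\bigl(e+q_{\tau_i}(b_{r_i}(x))\bigr)\quad\text{for }x\in Y_{r_i},$$
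and $F_i=0$ elsewhere. Then $F_i$ vanishes outside $W_i$. It is $O(1)$-Lipschitz on $Y_{r_i}$. It is so on all of $X$, because $\|F_i\|\le2r_i$ and the other points are at distance at least $r_i$ from $Y_{r_i}$.

*c) Separating the points.* Set
$$f=g\,e_1+\sum_iF_i+\eta,\qquad Z=f(X).$$
The vectors $\eta(x)$ have norm at most $\delta/4$. Choose them one at a time so that all images are at least $\delta'=\delta/(4n^{1/(k+1)})$ apart. This is possible because $n-1$ balls of radius $\delta'$ cannot cover a ball of radius $\delta/4$. The map $\eta$ is $\tfrac12$-Lipschitz.

Apart from $\eta$, the wall $W_i$ lands on the sphere of radius $r_i$ centered at $o_i=p_ie_1+r_ie$. All points outside the walls land on the axis.

The $F_i$ have disjoint supports. So there is a constant $L\ge1$ such that $f$ is $L$-Lipschitz, and remains so when its terms are multiplied by arbitrary coefficients in $[0,1]$. We also take $L\ge r\,\mathrm{Lip}(q_\tau)\,\mathrm{Lip}(b_r)$ for all $r$ and $\tau$.

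### D. Homological analysis

We first show that no long-lived cycle is lost.

**Lemma 10.** *Let $z$ be a $k$-cycle of $\mathrm{Rips}_s(X)$. If $f(z)$ bounds in $\mathrm{Rips}_{Ls}(Z)$, then $z$ bounds in $X$ at scale $32L\Lambda s/\beta$.*

*Proof.* Choose $r$ with $4Ls\le r<8Ls$, and put $R=4\Lambda r/\beta$. Suppose that $z$ does not bound in $\mathrm{Rips}_R(X)$. Components outside $Y_r$ are simplices at scale $r$. Hence the part $z'$ of $z$ supported in $Y_r$ does not bound at scale $R$ either. In particular, $r$ is active.

*Step 1: the complex $K_r$ detects $z'$.* Each simplex $\sigma$ of $\mathrm{Rips}_r(Y_r)$ lies in the open ball of radius $2r$ around some $x\in V_r$. By (1), $\bar b_r$ maps $\sigma$ into the simplex $A(x)$.

The largest score at $x$ is at least $T_x\ge0$. So every $v\in A(x)$ satisfies
$$d(x,v)<T_v+5r\le R/2.$$
Thus $\sigma\cup A(x)$ is a simplex of $\mathrm{Rips}_R(X)$. It follows that $K_r\subset\mathrm{Rips}_R(X)$, and that $\bar b_r$ is homotopic there to the inclusion. Consequently $\bar b_r(z')$ is nonzero in $H_k(K_r)$.

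*Step 2: one wall detects $z'$.* The simplicial cycle representing this class contains some $k$-simplex $\tau$. Then $q_\tau\bar b_r$ sends $z'$ to the nonzero class of $H_k(S^k)$.

On each simplex of $z'$, this map varies by less than $Ls/r\le1/4$. If all vertices went to $-e$, the image would lie in a contractible cap. Therefore $\tau$ has a nonempty wall $W_i$, with $r_i=r$.

*Step 3: the image winds around $o_i$.* Deform $f$ linearly in three stages. First shrink $\eta$ to zero. Then shrink $\sum_{j\ne i}F_j$ to zero. Finally move $g$ to the constant $p_i$.

Ignoring $\eta$, every vertex stays at distance at least $r$ from $o_i$:

- vertices in $W_i$ stay on their sphere;
- vertices in another wall $W_j$ keep their first coordinate in $J_j$ until they reach the axis;
- vertices on the axis stay on it.

Since $\|\eta\|<r/4$, the actual distances are at least $3r/4$. Each simplex of $z$ has image of diameter less than $r/4$ throughout. So the affine extensions avoid $o_i$.

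The final map is $p_ie_1+F_i$. It is constant on the vertices of $z-z'$. On $z'$, its affine extension is within $r/2$ of $o_i+r\,q_\tau\bar b_r$, so the two are homotopic away from $o_i$. By Step 2, $\bar f(z)$ is nonzero in $H_k(\mathbb R^{k+1}\setminus\{o_i\})$.

The affine image of $\mathrm{Rips}_{Ls}(Z)$ lies in $U_{r/4}(Z)$, which misses $o_i$. Hence $f(z)$ does not bound in that complex. ∎

Next, the spheres carry too few points to create a long bar.

**Lemma 11.** *The module $\mathrm{PH}^k(Z)$ is $O(1/\beta)$-trivial.*

*Proof.* Let $z$ be a nonzero $k$-cycle of $\mathrm{Rips}_s(Z)$, so that $s>\delta'$. Put
$$t=\bigl(32B+16n^{1/(k+1)}\bigr)s.$$
Then $t=O(s/\beta)$ and $s+\delta/4\le t/8$. We claim that every point $p\notin U_t(Z)$ can be joined to infinity outside $U_s(Z)$. The ball of radius $3t/4$ around $p$ already misses $U_s(Z)$.

If the height of $p$ is at most zero, move straight down. This works because $U_s(Z)$ lies above height $-t/8$.

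Otherwise, consider the upward vertical rays starting at
$$p+\tfrac t2e+2js\,e_1,\qquad j=0,1,\dots,\lfloor t/(8s)\rfloor.$$
There are more than $4B$ rays, all starting in that ball. An open ball of radius $s$ meets at most one of them.

Suppose that the ball of radius $s$ around $f(x)$ meets a ray. Then $f(x)-\eta(x)$ has height greater than $3t/8$, and its first coordinate lies in a fixed interval of length $t/2$. So $x$ belongs to a wall $W_i$ whose interval $J_i$ is longer than $3t/8$ and meets that fixed interval. There are at most three such walls, with at most $3B$ points in total. Some ray is therefore free, which proves the claim.

The affine image of $z$ lies in $U_s(Z)$. By the claim, its mod 2 winding number is zero around every point outside $U_t(Z)$. By Alexander duality it bounds in $U_t(Z)$. Lemma 1 now shows that $z$ bounds in $\mathrm{Rips}_{2t}(Z)$. ∎

It remains to construct $\psi$ without enlarging $D$.

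**Lemma 12.** *Let $\varphi:M\to M'$ be induced on $\mathrm{PH}^k$, with $k\ge1$, by a $1$-Lipschitz map of finite metric spaces. If $E=\ker\varphi$ and $M'$ are both $D$-trivial, then there are maps $\psi_r$ as in Sec. III-B.*

*Proof.* In this proof $r$ is any positive real. Since $M'$ is $D$-trivial, the shift of $M$ defines a morphism $\sigma_r:M_r\to E_{Dr}$. We show that $\sigma$ factors through $\varphi$.

Decompose $E$ into interval modules, and consider one summand $(b,b']$. Since $E$ is $D$-trivial, $b'/D\le b$. A morphism from a module $N$ to the interval module $(b/D,b'/D]$ is the same as a linear functional on $N_{b'/D}$ that vanishes on the image of $N_{b/D}$. Let $\mu$ be the functional on $M_{b'/D}$ given by this component of $\sigma$.

Let $J$ be the image of $M'_{b/D}$ in $M'_{b'/D}$, and suppose $\varphi(y)\in J$. The shift $M'_{b/D}\to M'_b$ is zero, so the shift of $y$ to scale $b$ lies in $E_b$. Our summand vanishes at $b$, and hence $\mu(y)=0$.

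The rule $\varphi(y)+j\mapsto\mu(y)$, for $j\in J$, is therefore well defined. Extend it linearly to $M'_{b'/D}$. Doing this for every summand gives a morphism $\psi_r:M'_r\to E_{Dr}\subset M_{Dr}$ with $\psi\varphi=\sigma$. Finally, $\varphi\psi=0$, which is the shift of $M'$. ∎

*Proof of Theorem 2.* The map $f/L$ is injective and $1$-Lipschitz. By Lemmas 10 and 11, it satisfies the hypotheses of Lemma 12 with
$$D=O(\Lambda/\beta)=O\bigl(n^{1/(k+1)}\Lambda^{1+2/(k+1)}\bigr).$$
For $k\ge1$, the exponent of $\Lambda$ is at most $2$. ∎

### E. Other degrees in the plane

**Corollary.** *For $k=1$, the planar embedding of Theorem 2 has $\mathrm{PH}^j$-distortion $O(\sqrt n\log^2n)$ for all $j\ge1$ simultaneously. If all edges of a minimum spanning tree have length at most $\kappa\delta$, its $\mathrm{PH}^0$-distortion is $O(\kappa\sqrt n)$.*

*Proof.* Let $j\ge2$. By Step 1 of Lemma 10, the shift of $\mathrm{PH}^j(X)$ from $r$ to $4\Lambda r/\beta$ factors through $H_j(K_r)=0$. So $\mathrm{PH}^j(X)$ is $O(\Lambda/\beta)$-trivial. By Lemma 1, $\mathrm{PH}^j(Z)$ is $2$-trivial, since open planar sets have no homology in degree $j$. Hence $\psi=0$ works.

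For $j=0$, take $D=4L\kappa\sqrt n$. If the image of $f/L$ has an edge at scale $s$, then $s>\delta'/L$. This gives $Ds>\kappa\delta$, so $\mathrm{Rips}_{Ds}(X)$ is connected. The inverse map on vertices therefore induces the required $\psi$. ∎

### F. Limitations

The upper and lower bounds differ by a factor of at most $\log^2n$, and we do not know whether any logarithm is needed. We have not shown that $\mathrm{PH}^0$ and $\mathrm{PH}^1$ can be preserved together at this distortion when $\kappa$ is unbounded.

The distortion is a worst-case measure of the map induced by $f$. Our lower bounds do not constrain the Wasserstein distance between the two diagrams, which ignores where the cycles lie. The examples built from projective spaces rely on mod 2 coefficients. Finally, the embedding of Theorem 2 places every point outside the walls near a line. It establishes the optimal exponent, but is not proposed as a visualization method.

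## VI. Conclusion

We have shown that the worst-case multiplicative cost of preserving persistent cycles is $\sqrt n$, up to logarithms, both in the plane and in $\mathbb R^3$. For cavities in $\mathbb R^3$ it is $n^{1/3}$, again up to logarithms. These limits apply to every projection, including TopoAE++ and its proposed extensions. In the plane, a sampled torus is nearly the hardest input, while a regularly sampled $K_5$ costs only a constant.

Future work could determine the exact exponent for $\ell\ge k+3$, and remove the dependence on $\kappa$ in degree zero.
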